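# Combinatorial Ski Rental with Subadditive Prices and Online Demand: The Optimal Ratio with Upgrading Is $m^{1/4}$ up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial ski rental (`CSR`) with $m$ items when demand is revealed day by day and the bundle prices, known in advance, are only monotone and subadditive. Daily rents may be any XOS functions, including additive and monotone submodular ones. When purchases can be upgraded for the price difference, we give a deterministic $O(m^{1/4}\sqrt{\log m})$-competitive algorithm, and we prove a lower bound of $\Omega((m/\log m)^{1/4})$ for randomized algorithms. More generally, if an upgrade forfeits a fraction $\varepsilon$ of the earlier price, the optimal worst-case ratio is $m^{1/4}+\sqrt{\varepsilon m}$ up to logarithmic factors. Without upgrading it is $\Theta(\sqrt m)$. The lower bounds hold even when each item has a fixed rental rate and its own unknown horizon. We also give a learning-augmented algorithm that uses a predicted bundle. Our results concern competitive ratios only, and the algorithms do not run in polynomial time.

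## 1 Introduction

Ski rental [10] asks when to stop renting an item and buy it. Its combinatorial form has many items, which are cheaper when bought together. Two models of this problem are well understood. Zhang and Conitzer [19] allow demand to change from day to day and let the player *upgrade* a bundle by paying the price difference. Li et al. [13] forbid upgrading, but assume that all items are needed until one common unknown day.

Both models assume submodular prices, and ordinary price lists need not be submodular. Example 2 of [13] charges 149.99 for one item, 229.99 for two and 329.99 for three, so the marginal price rises from 80 to 100. The overlapping packages in Table 1 of [13] violate submodularity as well. If a set is priced at its cheapest cover by listed packages, all that is guaranteed is that prices are monotone and *subadditive*. This paper determines, up to logarithmic factors, the competitive ratio for such prices under changing demand, and how it depends on the right to upgrade.

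**Prior work.** For submodular prices and rents with upgrading, the optimal ratios are $2$ for deterministic and $e/(e-1)$ for randomized algorithms [19]. The same paper shows that a constant ratio is lost when its assumptions are substantially relaxed. For a common horizon, [13] computes the best randomized strategy for each instance. In that setting each bundle is one option of a multi-slope instance, so doubling gives a constant ratio [4, 15].

For changing demand and subadditive prices, the natural baseline comes from universal set cover [9]. It yields a fixed partition of the items that approximates the prices within $O(\sqrt{m\log m})$ [8]. Running classic ski rental on each part achieves this ratio for additive rents. To our knowledge, neither an $o(\sqrt m)$ upper bound nor a polynomial lower bound was known for subadditive prices with upgrading.

**Contributions.** Our main result is that the optimal exponent with upgrading is $1/4$ (Theorems 1 and 2). We prove it in a model with an upgrade fee $\varepsilon\in[0,1]$, whose endpoints are the purchase rules of [19] and [13]. The table gives the optimal worst-case ratios for XOS rents. Upper bounds are deterministic, lower bounds hold for randomized algorithms, and a tilde hides powers of $\log m$.

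| Prices | Upgrading ($\varepsilon=0$) | Fee $\varepsilon$ | No upgrading ($\varepsilon=1$) |
|---|---|---|---|
| Submodular | $\Theta(1)$, as in [19] | $\Theta(1+\sqrt{\varepsilon m})$ | $\Theta(\sqrt m)$ |
| XOS or subadditive | $\tilde\Theta(m^{1/4})$ | $\tilde\Theta(m^{1/4}+\sqrt{\varepsilon m})$ | $\Theta(\sqrt m)$ |

We then consider a predicted bundle that misses $\eta$ items of the benchmark. The resulting factor is $\tilde\Theta(\eta^{1/3}+\varepsilon\eta)$ until it reaches the worst-case ratio (Theorem 3).

**Algorithmic ideas and technical novelty.** Scale the offline cost to one. At cost $m/n$, the player can buy a set that leaves at most $n$ items of the offline bundle unowned. Renting each item until it has cost $1/k$ adds about $n/k$. After this delay, at most $k$ items outside the offline bundle become candidates for purchase. Buying all candidates gives the ratio $O(m/n+n/k+k)$, which is $O(m^{1/3})$ at best.

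The main step replaces the last term by $\tilde O(\sqrt k)$. We construct a small family of sets that separates any cheap bundle from any disjoint set having no large cheap subset. This is a hypergraph form of Yannakakis's clique–stable set separation [18], and we prove it by a halving argument in the style of [12, 18]. The algorithm keeps a multiplicative weight [14] on each separator, and rejects candidates that lie in heavy separators.

The matching lower bound uses a random labelling in the spirit of Schulman's tree codes [17]. Each day's demand encodes which earlier purchases were mistakes. The term $\sqrt{\varepsilon m}$ is simpler, and adapts familiar square-root arguments [3, 9].

## 2 Problem Statement

### 2.1 The combinatorial ski rental problem with online demand

Let $\mathcal M=\{1,\dots,m\}$ with $m\ge2$. A bundle $S\subseteq\mathcal M$ has price $f(S)\ge0$. The season lasts an unknown number $T$ of days. On day $t$ the player first sees a rent function $g_t$, then makes purchases, and finally pays $g_t(U)$ for the set $U$ of items she does not own.

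**Assumption 1 (Subadditive purchase cost).** *The function $f$ is monotone, $f(\emptyset)=0$, and $f(S\cup S')\le f(S)+f(S')$ for all $S,S'$.*

**Assumption 2 (XOS rent).** *Each $g_t$ is the maximum of finitely many additive functions $a(U)=\sum_{i\in U}a_i$ with $a_i\ge0$, called its clauses.*

An important special case is that of *individual horizons*. Item $i$ has a known daily rate $r_i$ and is needed from day 1 until an unknown day $T_i$, so that $g_t(U)=\sum_{i\in U:\,T_i\ge t}r_i$. The demand model of [13] is the case in which all $T_i$ are equal.

When the player buys a nonempty bundle $S$, she may hand back any of her bundles $S'\subseteq S$. Each is refunded at $(1-\varepsilon)f(S')$. She owns the union of the bundles she holds, so the owned set never shrinks.

**Definition 1 (Information setup).** *The player knows $\mathcal I=(\mathcal M,f,\varepsilon)$ before the season.*

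### 2.2 Online formulation

Let $P_t$ be the set owned after the purchases of day $t$. The player's cost is

$$
\mathrm{ALG}=(1-\varepsilon)\sum_{S\text{ held at the end}}f(S)\;+\;\varepsilon\sum_{S\text{ ever bought}}f(S)\;+\;\sum_{t\le T}g_t(\mathcal M\setminus P_t).\tag{1}
$$

The first two terms form the *purchase expenditure*. By subadditivity it is at least $f(P_T)$. For $\varepsilon=0$, a player who always upgrades a single bundle spends exactly $f(P_T)$, as in [19]. For $\varepsilon=1$, each purchase is paid in full, as in [13].

### 2.3 Offline optimal structure

An offline player does best by buying one bundle at the start. Define

$$
C_t(S)=f(S)+\sum_{u\le t}g_u(\mathcal M\setminus S),\qquad \mathrm{OPT}_t=\min_S C_t(S),\tag{2}
$$

and write $C=C_T$ and $\mathrm{OPT}=\mathrm{OPT}_T$. An algorithm is $c$-competitive if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ on every input fixed in advance.

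Logarithms are binary, and all hidden constants are absolute. We use the notation

$$
L=\log(2m),\qquad \rho=m^{1/4}L^{1/2}+\sqrt{\varepsilon m},\qquad \Psi(n)=n^{1/3}L^{2/3}+L^2+\varepsilon n .
$$

## 3 Competitive Algorithms

We first design a strategy `WS` for the case in which bounds on the cost and size of a good bundle are known. The algorithm `DWS` then removes both assumptions.

### 3.1 Weighted separators strategy

Fix real numbers $B,n>0$. A set is *cheap* if its price is at most $B$. Subsets of cheap sets are cheap.

**Definition 2 (Witness).** *A $(B,n)$-witness for an input is a cheap set $S$ with $|S|\le n$ and $\sum_t g_t(\mathcal M\setminus S)\le B$.*

The strategy relies on the following lemma, proved in Appendix B.

**Lemma 1 (Separators).** *For each integer $s\ge1$ there is a family $\mathcal H$ of subsets of $\mathcal M$, depending only on $f$, $B$ and $s$, such that $\log|\mathcal H|\le6sL^2$ and the following holds. If $S$ is cheap and $Z\subseteq\mathcal M\setminus S$ has no cheap subset of size $s$, then some $H\in\mathcal H$ satisfies $Z\subseteq H$ and $H\cap S=\emptyset$.*

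**Charges.** The strategy simulates each day as a unit interval of time. While its unowned set is $U$, it fixes a clause $a$ of $g_t$ with $a(U)=g_t(U)$, and each $i\in U$ accumulates *charge* at rate $a_i$. The clause is chosen again whenever $U$ changes. All purchases made in the interval are carried out before that day's rent is paid.

**Merging.** The strategy holds one main bundle, initially empty, and some loose singletons. It acquires an item by buying it as a singleton. If the loose singletons then cost at least as much in total as the main bundle, it buys the union of all its bundles as the new main bundle and hands back the old ones.

**Algorithm 1** `WS`$(B,n)$: Weighted Separators

1. Set $k=\max\{1,(n/L)^{2/3}\}$, $s=\lceil\sqrt k/L\rceil$ and $\delta=1/\sqrt k$. Take $\mathcal H$ from Lemma 1.
2. Give each $H\in\mathcal H$ a weight $w_H=1/|\mathcal H|$ and a bin $Q_H=\emptyset$.
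3. An unowned item $i$ with $f(\{i\})\le B$ issues a *request* whenever its charge reaches a positive multiple of $B/k$. Process requests one at a time.
   - If $\sum_{H\ni i}w_H>1/k$, **reject** the request. Multiply $w_H$ by $2^{-\delta}$ for every $H\ni i$.
   - Otherwise **accept** it and acquire $i$. For every $H\ni i$, add $i$ to $Q_H$ if $Q_H\cup\{i\}$ is cheap. If that set is not cheap, double $w_H$ and reset $Q_H$ to $\{i\}$.

A rejected item may issue further requests. Each day has finitely many requests, since the charging rates are bounded. The bins serve only for bookkeeping and are never bought.

### 3.2 The DWS algorithm

**Algorithm 2** `DWS`: Doubling Weighted Separators

1. Set $n=m/\rho$ and buy all items of price zero.
2. On a day with $\mathrm{OPT}_t>0$, let $B$ be the least number $2^j$, $j\in\mathbb Z$, with $B\ge\mathrm{OPT}_t$. A *phase* is a maximal run of days with the same $B$.
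3. At the start of a phase, buy a set $P$ that minimizes $f(P)+(B/n)\,|\mathcal M\setminus P|$.
4. During the phase, run a fresh copy of `WS`$(B,n)$ on the rents $U\mapsto g_t(U\setminus P)$, and carry out its transactions. Keep all bundles from earlier phases.

### 3.3 Theoretical results for competitive algorithms

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon\in[0,1]$, the deterministic algorithm `DWS` has competitive ratio*
$$O\big(m^{1/4}\sqrt{\log m}+\sqrt{\varepsilon m}\big).$$

**Theorem 2.** *For every $m\ge2$ and $\varepsilon\in[0,1]$, there is an XOS price function on $m$ items for which every randomized online algorithm has competitive ratio*
$$\Omega\big((m/\log m)^{1/4}+\sqrt{\varepsilon m}\big).$$
*This holds even for inputs with known rates and individual horizons.*

For submodular prices the first term disappears (Appendix E).

**Proposition 1.** *For monotone submodular prices and XOS rents, the optimal worst-case ratio is $\Theta(1+\sqrt{\varepsilon m})$, for both deterministic and randomized algorithms.*

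**Proof sketch of Theorem 1.** The first two lemmas reduce the cost to the charges and to the set $A$ of accepted items.

**Lemma 2 (Charges).** *The rent paid is at most the total charge. For every $S$, the total charge of the items outside $S$ is at most $\sum_t g_t(\mathcal M\setminus S)$.*

**Lemma 3 (Merging).** *The purchase expenditure of the merging rule is at most $2f(A)+3\varepsilon\sum_{i\in A}f(\{i\})$.*

Now suppose that the input of `WS`$(B,n)$ has a $(B,n)$-witness $S$. A bin can overflow only because of an item outside $S$, and such an item had little weight on it when it was accepted.

**Lemma 4 (Weights).** *Items outside $S$ issue at most $k$ requests. The total weight never exceeds $4$, and at most $8k^{3/2}$ requests are rejected.*

After removing a few cheap sets from $A\setminus S$, we can place the rest inside a separator disjoint from $S$. The weight of this separator rarely decreases, so it can rarely double. Its few bins then cover the remaining items.

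**Lemma 5 (Cost of WS).** *The strategy pays rent at most $(1+n/k+8\sqrt k)B$, and $f(A)\le(4+8L\sqrt k+6L^2)B$. Its total cost is $O(\Psi(n))B$.*

Step 3 of `DWS` costs at most $\rho B$ and guarantees a witness. Summing over the phases proves Theorem 1. Appendix C gives the full proof, and Appendix D proves Theorem 2.

**Remark 1 (Subadditive rents).** For every monotone subadditive $g$ with $g(\emptyset)=0$ and every $U$, there is a nonnegative additive $a\le g$ with $a(U)\ge g(U)/O(\log m)$ [2, 6]. Charging with this $a$ loses a factor $O(\log m)$ in the first claim of Lemma 2 and changes nothing else. The ratio $\tilde\Theta(m^{1/4}+\sqrt{\varepsilon m})$ therefore holds for monotone subadditive rents too.

**Remark 2 (Running time).** `DWS` solves the offline problem (2) and maintains up to $2^{\tilde O(m^{1/4})}$ weights. Theorem 2 holds regardless of running time.

## 4 Learning-Augmented Algorithms

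Suppose that the player receives a predicted bundle $\hat S$ and chooses a confidence parameter $\lambda\in(0,1]$. Following [16], we seek a cost close to $C(\hat S)$ together with a worst-case guarantee. The error of the prediction against a bundle $S$ is $|S\setminus\hat S|$.

For $n\ge1$, let `DWS`$_n$ be the following variant of Algorithm 2. It uses the given $n$, buys $\hat S$ once at the start, and takes $P=\hat S$ in every phase. It replaces $\mathrm{OPT}_t$ by $\min\{C_t(S):|S\setminus\hat S|\le n\}$. We combine these variants by the standard doubling method for choosing among online algorithms [1].

**Algorithm 3** `LA-DWS`: Learning-Augmented DWS

1. Let $\mathcal A_0$ buy $\hat S$ and nothing else. Let $\mathcal A_1,\dots,\mathcal A_J$ be `DWS` and the algorithms `DWS`$_n$ for $n=1,2,4,\dots,2^{\lceil\log m\rceil}$. Simulate all of them.
2. Set $c_0(t)=\frac{\lambda}{4J}C_t(\hat S)$. For $j\ge1$, let $c_j(t)$ be the largest cost of $\mathcal A_j$ on a prefix of the first $t$ days.
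3. Let $\theta_t$ be $\min_jc_j(t)$ rounded up to an integer power of two, or zero if this minimum is zero. On day $t$, follow the lowest index $j$ with $c_j(t)\le\theta_t$.
4. Buy $\hat S$ the first time $j=0$, and keep it. A *stretch* is a maximal run of days with the same pair $(\theta_t,j)$. On the first day of a stretch with $j\ge1$, buy the bundles that $\mathcal A_j$ holds at the end of that day. Copy its transactions for the rest of the stretch.

**Theorem 3.** *(a) Under Assumptions 1 and 2, `LA-DWS` satisfies, for every bundle $S$,*
$$
\mathrm{ALG}\le\min\Big\{(1+\lambda)C(\hat S),\;\; O(L/\lambda)\,\rho\,\mathrm{OPT},\;\; O(L/\lambda)\big(f(\hat S)+\Psi(|S\setminus\hat S|)\,C(S)\big)\Big\}.
$$

*(b) Let $\eta\ge1$ be an integer with $\eta\le m^{3/4}$ and $\varepsilon\eta^2\le m$. There is an XOS price function with the following property for $\hat S=\emptyset$. If a randomized algorithm guarantees $\mathbb E[\mathrm{ALG}]\le c\cdot C(S)$ for all inputs and all $S$ with $|S\setminus\hat S|\le\eta$, then $c=\tilde\Omega(\eta^{1/3}+\varepsilon\eta)$.*

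Thus `LA-DWS` is $(1+\lambda)$-consistent and $\tilde O(\rho/\lambda)$-robust. For constant $\lambda$, its dependence on the error is optimal up to logarithmic factors throughout the range in (b). At the end of that range, $\eta^{1/3}+\varepsilon\eta=\tilde\Theta(\rho)$. The proof is in Appendix F.

## 5 Conclusion

Under online demand and subadditive prices, upgrading lowers the worst-case ratio from $\Theta(\sqrt m)$ to $\tilde\Theta(m^{1/4})$. The exponent $1/4$ survives upgrade fees up to order $m^{-1/2}$, and randomization does not improve it. A factor of $(\log m)^{3/4}$ remains between our bounds at $\varepsilon=0$. It is also open whether the exponent $1/4$ can be attained in polynomial time with an oracle for the offline problem.

## Appendix

## A Related work

When the only unknown is one horizon, non-additive multi-slope ski rental has a randomized $e$-competitive algorithm [15], and its optimal deterministic ratio tends to $4$ as the number of options grows [4, 20]. Theorem 2 shows that one unknown horizon per item already forces a polynomial ratio.

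Online selection [7] is close to the case $\varepsilon=0$. There, each customer is accepted or rejected for a penalty, and the accepted set is priced at the end. In online auctions, [5] proves a polynomial separation between submodular and XOS valuations for welfare maximization. For norm objectives, [11] obtains polylogarithmic ratios for symmetric norms through supermodular approximation, and shows that this method meets a square-root barrier for general monotone norms. Our algorithm does not approximate the price function.

## B Proof for Lemma 1

Let $\ell=\lceil3L\rceil\le4L$. For sets $R,W_1,\dots,W_\ell\subseteq\mathcal M$ with $|R|\le2sL$ and $|W_j|\le s$, define

$$
H(R,W_1,\dots,W_\ell)=\big\{y\in\mathcal M:\ \text{for every } j,\ \ y\in W_j\ \text{ or }\ R\cup W_j\cup\{y\}\text{ is not cheap}\big\}.
$$

Let $\mathcal H$ consist of all these sets. There are at most $(m+1)^r$ sets of size at most $r$, so $|\mathcal H|\le(2m)^{2sL+\ell s}\le2^{6sL^2}$. Now fix $S$ and $Z$ as in the lemma.

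**Choosing $R$.** For $R\subseteq S$, put

$$
\mathcal W(R)=\{W\subseteq Z: R\cup W\text{ is cheap}\},\qquad \Phi(R)=\sum_{W\in\mathcal W(R)}(4m)^{|W|}.
$$

The family $\mathcal W(R)$ is closed under taking subsets, and it shrinks as $R$ grows. It contains $\emptyset$ because $S$ is cheap, so $\Phi(R)\ge1$. Its members have fewer than $s$ elements, so

$$
\Phi(\emptyset)\le\sum_{j<s}(4m^2)^j\le2^{2sL}.
$$

Start with $R=\emptyset$. While some $x\in S$ has $\Phi(R\cup\{x\})\le\Phi(R)/2$, add $x$ to $R$. The process stops with $|R|\le2sL$ and

$$
\Phi(R\cup\{x\})>\Phi(R)/2\qquad\text{for all }x\in S.\tag{3}
$$

**Choosing the sets $W_j$.** Draw $W\in\mathcal W(R)$ with probability $(4m)^{|W|}/\Phi(R)$. By (3), for each $x\in S$ the set $R\cup W\cup\{x\}$ is cheap with probability more than $1/2$.

Every non-maximal member of $\mathcal W(R)$ extends by one element to a member that is $4m$ times as likely. Each member arises in this way from at most $m$ others. Hence $W$ is non-maximal with probability at most $1/4$.

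Say that $W$ *serves* $x$ if $W$ is maximal and $R\cup W\cup\{x\}$ is cheap. Each $x\in S$ is served with probability more than $1/4$. Among $\ell$ independent draws, some $x\in S$ is left unserved with probability at most $m(3/4)^{3L}\le m2^{-L}<1$. Fix draws that serve all of $S$, and replace each non-maximal draw by an arbitrary maximal member. Call the resulting sets $W_1,\dots,W_\ell$, and let $H=H(R,W_1,\dots,W_\ell)$.

**Separation.** Each $x\in S$ is served by some $W_j$, and $x\notin W_j$ because $W_j\subseteq Z$. Thus $x\notin H$. For $y\in Z$ and any $j$, either $y\in W_j$, or maximality shows that $R\cup W_j\cup\{y\}$ is not cheap. Thus $y\in H$. ∎

## C Proof for Theorem 1

### C.1 Proof of Lemma 2

During day $t$, the total charge grows at rate $g_t(U)$. The set $U$ only shrinks and $g_t$ is monotone, so this rate is always at least the rent paid for that day. The items outside $S$ are charged at total rate $a(U\setminus S)\le g_t(\mathcal M\setminus S)$. Integrating over time proves both claims. ∎

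### C.2 Proof of Lemma 3

After each acquisition, the loose singletons cost at most as much in total as the main bundle, whose price is at most $f(A)$. The bundles held at the end therefore cost at most $2f(A)$.

By subadditivity, a new main bundle costs at most twice the total price of the loose singletons merged into it. Each singleton is merged at most once. Thus all bundles ever bought cost at most $3\sum_{i\in A}f(\{i\})$. The claim follows from (1). ∎

### C.3 Proof of Lemma 4

By Lemma 2, the items outside $S$ receive total charge at most $B$. Each request needs $B/k$ of new charge, so these items issue at most $k$ requests. In particular, $|A\setminus S|\le k$.

We next bound the weight created by doubling. For $e\in A$, let $w_H^e$ be the weight of $H$ just before $e$ is accepted. The acceptance rule gives $\sum_{H\ni e}w_H^e\le1/k$.

Suppose that $w_H$ doubles when item $i$ is accepted. Before the reset, $Q_H\cup\{i\}$ is not cheap, so it is not a subset of $S$. It therefore contains an item $e\in(A\setminus S)\cap H$. Assign this doubling to the pair $(H,e)$.

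*Case 1: $e=i$.* The weight created is $w_H^e$.

*Case 2: $e\in Q_H$.* Just after $e$ was processed, the weight of $H$ was at most $2w_H^e$. It has not doubled since, because a doubling would have removed $e$ from the bin. The weight created is therefore at most $2w_H^e$.

Each case occurs at most once for a given pair $(H,e)$, since $e$ is accepted once and leaves the bin for good in Case 2. The total weight created is thus at most

$$
3\sum_{e\in A\setminus S}\ \sum_{H\ni e}w_H^e\ \le\ \frac{3|A\setminus S|}{k}\ \le\ 3 .
$$

The initial total weight is $1$. Hence the total never exceeds $4$, and all rejections together remove weight at most $4$. Since $0<\delta\le1$, each rejection removes more than $(1-2^{-\delta})/k\ge\delta/(2k)$. There are at most $8k/\delta=8k^{3/2}$ rejections. ∎

### C.4 Proof of Lemma 5

**Rent.** Every item of $S$ is cheap on its own, so it is eligible to issue requests. If it is rejected $r$ times, its charge is at most $(r+1)B/k$. By Lemmas 2 and 4, the rent is at most

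$$
B+\frac Bk\big(n+8k^{3/2}\big)=\big(1+n/k+8\sqrt k\big)B .
$$

**Price of the accepted set.** The set $A\cap S$ is cheap. From $A\setminus S$, repeatedly remove a cheap subset of size $s$ as long as one exists. This removes at most $k/s$ sets. Let $Z$ be the remainder. By Lemma 1, some $H\in\mathcal H$ contains $Z$ and is disjoint from $S$.

Suppose that $w_H$ doubles $d$ times. It decreases only when an item of $H$ is rejected. These items lie outside $S$, so this happens at most $k$ times. By Lemma 4, the final weight satisfies

$$
\frac{2^{\,d-\delta k}}{|\mathcal H|}\le w_H\le4,\qquad\text{so}\qquad d\le2+\log|\mathcal H|+\sqrt k .
$$

The resets split $A\cap H$ into $d+1$ successive bins, each of which is cheap. These bins cover $Z$. Subadditivity now gives

$$
f(A)\le\big(4+k/s+\log|\mathcal H|+\sqrt k\big)B\le\big(4+8L\sqrt k+6L^2\big)B,
$$

where we used $k/s\le L\sqrt k$ and $\log|\mathcal H|\le6sL^2\le6L\sqrt k+6L^2$.

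**Total cost.** We have $|A|\le n+k$, and each accepted item costs at most $B$. By Lemma 3, the total cost is

$$
O\big(n/k+L\sqrt k+L^2+\varepsilon(n+k)\big)B .
$$

The choice of $k$ gives $n/k\le n^{1/3}L^{2/3}$, $L\sqrt k\le L+n^{1/3}L^{2/3}$ and $k\le1+n$. The cost is therefore $O(\Psi(n))B$. ∎

### C.5 Completing the proof

The items of price zero cost nothing together, by subadditivity. If $\mathrm{OPT}_t=0$, an optimal bundle for the first $t$ days consists of such items and pays no rent. Hence `DWS` pays nothing on these days.

Consider a phase with budget $B$, and let $P$ be the set bought in Step 3. Comparing $P$ with $\emptyset$ gives $f(P)\le Bm/n$. Comparing $P$ with $P\cup Y$ gives, for every set $Y$,

$$
\frac Bn\,|Y\setminus P|\le f(P\cup Y)-f(P)\le f(Y).\tag{4}
$$

Let $S$ attain $\mathrm{OPT}_t$ on the last day $t$ of the phase, so that $C_t(S)\le B$. By (4), the set $S\setminus P$ has at most $n$ items. It is thus a $(B,n)$-witness for the modified rents of the phase, which are again XOS.

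The player owns $P$ and everything the simulated strategy owns, so her rent is at most the simulated rent. By Lemma 5, the phase costs $O(m/n+\Psi(n))B$.

For $n=m/\rho$ we have $n^{1/3}L^{2/3}\le m^{1/4}L^{1/2}$ and $\varepsilon n\le\sqrt{\varepsilon m}$. Also $L^2=O(m^{1/4})$. Each phase therefore costs $O(\rho)B$. The budgets are distinct powers of two below $2\,\mathrm{OPT}$, so they sum to at most $4\,\mathrm{OPT}$. ∎

## D Proof for Theorem 2

Both constructions use *grouped inputs*. The items form known disjoint groups $\mathcal M_1,\dots,\mathcal M_N$. On day $j$, a set $D_j\subseteq\mathcal M_j$ is needed and $g_j(U)=r\,|U\cap D_j|$, where $r>0$ is fixed. We bound the expected cost of every deterministic algorithm on a random input. By averaging, the same bound holds for randomized algorithms.

### D.1 The lower bound with upgrading

**Lemma 6.** *Let $K\ge2$ be an integer and let $b=\lfloor2K\log(K^2+1)\rfloor+1$. There are an XOS price function on $6K^3b$ items and a random grouped input with the following properties. Some bundle $S$ always has $|S|\le K^2b$ and $C(S)\le3b$. For every $\varepsilon$, every online algorithm has expected cost at least $Kb/2$.*

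*Proof.* Put $N=K^2$ and $q=6K$. The items are the triples $(j,a,c)\in[N]\times[b]\times[q]$, grouped by $j$.

For each $j\in[N]$, each string $u\in\{0,1\}^{j-1}$ and each $a\in[b]$, we will choose a symbol $c(u,a)\in[q]$. These symbols define blocks

$$
X(u)=\{(j,a,c(u,a)):a\in[b]\}\subseteq\mathcal M_j .
$$

Let $\Pi$ be the set of strings in $\{0,1\}^N$ with at most $K$ ones, so that $|\Pi|\le(N+1)^K$. Write $\pi_{<j}$ for the first $j-1$ bits of $\pi$. For $\pi\in\Pi$, define

$$
S(\pi)=\bigcup_{j:\,\pi_j=0}X(\pi_{<j}),\qquad Z(\pi)=\bigcup_{j:\,\pi_j=1}X(\pi_{<j}).
$$

**The code.** We claim that the symbols can be chosen so that

$$
|S(\pi')\cap Z(\pi)|\le2b\qquad\text{for all }\pi,\pi'\in\Pi.\tag{5}
$$

Choose all symbols independently and uniformly. If $\pi=\pi'$, the intersection is empty. Otherwise, let $j_0$ be the first position at which the strings differ. Groups before $j_0$ contribute nothing to the intersection, and group $j_0$ contributes at most $b$.

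For $j>j_0$, the prefixes $\pi_{<j}$ and $\pi'_{<j}$ are different. There are at most $Kb$ pairs $(j,a)$ with $j>j_0$ and $\pi_j=1$. At each of them, the symbols $c(\pi_{<j},a)$ and $c(\pi'_{<j},a)$ agree with probability $1/q$, independently of the other pairs. The probability of at least $b$ agreements is at most

$$
\binom{Kb}{b}q^{-b}\le(eK/q)^b\le2^{-b}.
$$

Since $|\Pi|^22^{-b}<1$, some choice of symbols satisfies (5). Fix such a choice.

**Prices and demand.** Define the XOS function

$$
f(Y)=\max_{\pi\in\Pi}|Y\cap Z(\pi)|.
$$

Generate $\pi\in\Pi$ bit by bit. Let $p_j=1/K$ if $\pi_{<j}$ has fewer than $K$ ones, and let $p_j=0$ otherwise. Given $\pi_{<j}$, set $\pi_j=1$ with probability $p_j$.

Write $X_j=X(\pi_{<j})$ and take $r=1/K$. Let $D_j=X_j$ if $p_j>0$, and $D_j=\emptyset$ otherwise. The rent on day $j$ is then $g_j(U)=p_j|U\cap X_j|$.

**Offline cost.** The bundle $S(\pi)$ has at most $Nb$ items, and by (5) its price is at most $2b$. It pays rent only on the at most $K$ days with $\pi_j=1$, and it pays $b/K$ on each. Thus $C(S(\pi))\le3b$.

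**Online cost.** The purchase expenditure is at least

$$
f(P_N)\ge|P_N\cap Z(\pi)|\ge\sum_j\pi_j\,|P_j\cap X_j|.
$$

The input up to day $j$ is determined by $\pi_{<j}$, and hence so is $P_j$. Conditioning on $\pi_{<j}$ gives

$$
\mathbb E[\mathrm{ALG}]\ge\sum_j\mathbb E\big[p_j|P_j\cap X_j|+p_j|X_j\setminus P_j|\big]=b\sum_j\mathbb E[p_j]=b\,\mathbb E\Big[\sum_j\pi_j\Big].
$$

The sum $\sum_j\pi_j$ is distributed as $\min\{V,K\}$, where $V\sim\mathrm{Bin}(K^2,1/K)$ has mean $K$ and variance at most $K$. Therefore

$$
\mathbb E\Big[\sum_j\pi_j\Big]=K-\tfrac12\,\mathbb E|V-K|\ge K-\tfrac12\sqrt K\ge K/2 . \qquad ∎
$$

### D.2 The effect of the upgrade fee

**Lemma 7.** *For integers $q,N\ge1$, there are a monotone submodular price function on $qN$ items and a random grouped input with the following properties. Some bundle $S$ always has $|S|=N$ and $C(S)=2$. Every online algorithm has expected cost at least $\min\{q,\varepsilon N\}$.*

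*Proof.* Take $N$ groups of size $q$, and let $f(Y)=1+|Y|/N$ for $Y\ne\emptyset$. Let $r=1$, and let $D_j$ consist of one uniform item of $\mathcal M_j$, chosen independently for each $j$. Buying the $N$ needed items costs $2$.

By (1), the purchase expenditure of an online algorithm is at least $|P_N|/N$ plus $\varepsilon$ times the number of bundles bought. Let $o_j$ be the number of items of $\mathcal M_j$ owned before day $j$. Given the past, the needed item is unowned with probability $1-o_j/q$. In that case the player either buys a bundle on day $j$ or pays rent $1\ge\varepsilon$. Hence

$$
\mathbb E[\mathrm{ALG}]\ge\sum_{j=1}^N\mathbb E\Big[\frac{o_j}{N}+\varepsilon\Big(1-\frac{o_j}q\Big)\Big]\ge N\min\{q/N,\varepsilon\}. \qquad ∎
$$

### D.3 Reduction to individual horizons

We convert a grouped input into one with individual horizons. Fix an integer $\Lambda\ge2$. The new season has epochs $0,1,\dots,N$, and epoch $j$ lasts $\Lambda^j$ days. An item of $\mathcal M_j$ has daily rate $r/\Lambda^j$. It is needed until the end of epoch $j$ if it lies in $D_j$, and until the end of epoch $j-1$ otherwise.

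Everything revealed through epoch $j$ is determined by $D_1,\dots,D_j$. An algorithm for the new input therefore yields one for the grouped input: on day $j$, perform all transactions of epoch $j$, and on day 1 perform those of epoch 0 first. The purchase expenditure is unchanged. The rent on day $j$ is at most the rent in epoch $j$, because an item of $D_j$ that is still unowned at the end of that epoch has cost $r$ during it.

The online lower bounds of Lemmas 6 and 7 thus remain valid. The cost of any fixed bundle increases only through the rent that items of $\mathcal M_j$ incur before epoch $j$. This totals at most $mr/(\Lambda-1)$, which is at most $1$ for large $\Lambda$.

### D.4 Completing the proof

Either construction can be padded with items that do not affect prices and have rate zero.

Apply Lemma 6 with the largest $K\ge2$ such that $6K^3b\le m$. Since $b=O(K\log K)$, the ratio is $\Omega(K)=\Omega((m/\log m)^{1/4})$.

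Apply Lemma 7 with $q=\lfloor\sqrt{\varepsilon m}\rfloor$ and $N=\lfloor m/q\rfloor$. Then $\varepsilon N\ge\varepsilon m/(2q)\ge q/2$, so the ratio is $\Omega(\sqrt{\varepsilon m})$.

If no such $K$ exists, or if $q=0$, the corresponding term is $O(1)$ and the trivial lower bound $1$ suffices. Both price functions are XOS, and both ratios survive the conversion in D.3 up to a constant factor. The larger of the two bounds proves the theorem. ∎

## E Proof for Proposition 1

The lower bound follows from Lemma 7, as in D.4.

For the upper bound, run Algorithm 2 with $n=m/(1+\sqrt{\varepsilon m})$, and replace the acceptance rule of `WS` by the standard primal–dual rule (compare [19]). Let $y$ be the vector of charges in the current phase, which vanishes on $P$. Call $Y\subseteq\mathcal M\setminus P$ *tight* if $y(Y)=f(Y)$. Accept an item as soon as it lies in a tight set, and acquire it by the merging rule.

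Items of tight sets receive no further charge. Hence $y(Y)\le f(Y)$ always holds, and tight sets stay tight. If $Y$ and $Y'$ are tight, submodularity gives

$$
y(Y\cup Y')\ge f(Y)+f(Y')-f(Y\cap Y')\ge f(Y\cup Y').
$$

So the accepted set $A$ is tight.

Let $S$ be the witness constructed in C.5. By Lemma 2, the total charge is at most $f(S)+B\le2B$. Thus the rent is at most $2B$, and $f(A)=y(A)\le2B$. By (4), $|A|\le2n$, so Lemma 3 bounds the expenditure on $A$ by $4B+12\varepsilon nB$.

The phase costs $O(m/n+1+\varepsilon n)B=O(1+\sqrt{\varepsilon m})B$. Summing over the phases completes the proof. ∎

## F Proof for Theorem 3

**Part (a).** The functions $c_j(t)$ and $\theta_t$ are nondecreasing. While $\theta_t$ is constant, the followed index cannot decrease. Hence each pair $(\theta,j)$ has at most one stretch.

Consider a stretch with $j\ge1$. By (1), the bundles bought on its first day cost at most the purchase expenditure of $\mathcal A_j$ up to that day. Afterwards the player makes the same transactions as $\mathcal A_j$, and throughout the stretch she pays no more rent than it does. The stretch therefore costs at most the cost of $\mathcal A_j$ up to its last day, which is at most $\theta$.

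Put $\mu=\min_{j\ge0}c_j(T)$. All stretches with $j\ge1$ together cost at most

$$
2J\theta_T\le4J\mu\le\lambda C(\hat S).
$$

If $\mathcal A_0$ is ever followed, let $t$ be the last such day. All such days together cost at most $C_t(\hat S)$. This is at most $C(\hat S)$, and it is also at most $(4J/\lambda)\theta_t\le8J\mu/\lambda$. Hence

$$
\mathrm{ALG}\le\min\big\{(1+\lambda)C(\hat S),\ 12J\mu/\lambda\big\},\qquad J=O(L).
$$

Theorem 1, applied to every prefix, gives $\mu=O(\rho)\,\mathrm{OPT}$.

Now fix $S$ and let $\eta=|S\setminus\hat S|$. Take the least power of two $n\ge\max\{1,\eta\}$, so that $\Psi(n)=O(\Psi(\eta))$. In each phase of `DWS`$_n$, let $S'$ attain its restricted optimum on the last day. Then $S'\setminus\hat S$ is a $(B,n)$-witness for that phase. The budgets sum to at most $4C(S)$. As in C.5, Lemma 5 bounds the cost of `DWS`$_n$ on every prefix by $f(\hat S)+O(\Psi(n))C(S)$. The same bound holds for $\mu$, which proves (a).

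**Part (b).** Apply Lemma 6 with the largest $K\ge2$ such that $6K^2b\le\eta$. Since $b\ge K$, we have $K\le\eta^{1/3}$, and the construction uses $6K^3b\le\eta^{4/3}\le m$ items. Its benchmark bundle has at most $\eta$ items, so $c\ge K/6=\tilde\Omega(\eta^{1/3})$.

Apply Lemma 7 with $N=\eta$ and $q=\lfloor\varepsilon\eta\rfloor$. It uses at most $\varepsilon\eta^2\le m$ items and gives $c\ge q/2$.

If no such $K$ exists, or if $q=0$, the corresponding term is $O(1)$. In that case, one item with price $1$ and rent $1$ for one day gives $c\ge1$. The larger of the two bounds proves (b). ∎
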